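\documentclass[english]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{makecell}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\vone}{\bm{1}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mN}{\bm{N}}
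\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\tn}[1]{\mathopen{|\mkern-1.5mu|\mkern-1.5mu|}#1\mathclose{|\mkern-1.5mu|\mkern-1.5mu|}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\algname}[1]{{\sf\small #1}\xspace}
\newcommand{\beer}{\algname{BEER}}

\title{A Short Proof of the $O(1/T)$ Rate of BEER for Decentralized Nonconvex Optimization with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Li, Li, Richt\'arik and Chi showed that \beer, a gradient tracking method with compressed communication, converges at the rate $O(1/T)$ on smooth nonconvex problems with arbitrarily heterogeneous data. Their proof derives four coupled error recursions and then argues that a system of five inequalities in six constants is feasible. This paper derives the same theorem, with explicit constants, from one elementary inequality for compressed gossip, applied once to the models and once to the gradient trackers. The argument also allows larger step sizes. With no additional work, it lowers the number of communication rounds from $O(1/(\alpha\rho^{3}\epsilon^2))$ to $O(1/(\alpha\rho^{3/2}\epsilon^2))$, where $\alpha$ is the compression parameter and $\rho$ is the spectral gap.
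\end{abstract}

\medskip
\noindent\textbf{Keywords:} decentralized nonconvex optimization, compressed gossip, gradient tracking.

\section{Introduction}

In decentralized learning, $n$ clients placed on the nodes of a graph cooperate to solve
\begin{equation}\label{eq:prob}
\min_{\vx\in\R^d}\Big\{f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx)\Big\}.
\end{equation}
Only client $i$ has access to $f_i$, and messages travel along the edges of the graph. When $d$ is large, these messages have to be compressed. An analysis must then control two kinds of error: the clients disagree with each other, and each sees only approximate copies of its neighbors' variables.

The algorithm \beer of \citet{zhao2022beer} keeps both under control with no bound on the gradients or on the differences between the $f_i$. The main theorem of that paper states that the squared gradient norm, averaged over $T$ rounds, is $O(1/T)$. As \beer communicates two variables, there are four errors. The original proof bounds each in terms of the others, and then looks for weights that make the resulting linear system dissipative.

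\subsection{Our contributions}

We show that this system can be avoided (see Table~\ref{tab:compare}).
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \citet[Theorem~4.1]{zhao2022beer}, with the same algorithm, assumptions, step size scaling and Lyapunov function. It consists of one lemma (Lemma~\ref{lem:gossip}), the usual descent inequality, and three comparisons of coefficients. Their linear rate under the Polyak--\L ojasiewicz (PL) condition takes one more line.
\item The same proof is valid for larger step sizes, and improves the dependence on the spectral gap from $\rho^{-3}$ to $\rho^{-3/2}$.
\item For stochastic gradients, we recover the one-step inequality reached in the original proof. The noise terms printed in the two stochastic extensions of that paper omit a factor that arises when this inequality is iterated. We prove corrected statements, and show by example that the nonconvex one needs a correction.
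\end{enumerate}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Analysis & \bf Error estimates & \bf Choice of constants & \bf Rounds\\
\hline
\makecell{\beer\\ \citep{zhao2022beer}} & four coupled errors & \makecell{feasibility of a\\ $5\times4$ system} & $O\big(\frac{1}{\alpha\rho^3\epsilon^2}\big)$\\
\hline
\makecell{\algname{MoTEF}\\ \citep{islamov2025}} & six coupled errors & computer algebra & $O\big(\frac{1}{\alpha\rho^3\epsilon^2}\big)$\\
\hline
\beer (this paper) & one lemma, used twice & \makecell{one weight,\\ in closed form} & $O\big(\frac{1}{\alpha\rho^{3/2}\epsilon^2}\big)$\\
\hline
\end{tabular}
\caption{Structure of the proofs, and the number of rounds they need with full gradients to bring the average squared gradient norm below $\epsilon^2$. Two of the six errors of \algname{MoTEF} come from its momentum variable.}
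\label{tab:compare}
\end{table}

\subsection{Related works}

\paragraph{Compressed gossip}
The communication step of \beer is the \algname{CHOCO-Gossip} scheme of \citet{koloskova2019}. They showed that the sum of the consensus and compression errors contracts by a factor $1-\Omega(\alpha\rho^2)$, and we work with the same sum. \citet{koloskova2020} used this contraction as a module in a nonconvex analysis with bounded gradients. The result closest to our lemma is Theorem~1 of \citet{zhang2021}, which obtains the factor $1-\Omega(\alpha\rho)$ with a mixing step size independent of $\rho$. For pure averaging, the rate in Lemma~\ref{lem:gossip} is therefore theirs. Our version allows an arbitrary input and retains a negative multiple of the squared displacement, which lets two copies of it be added together.

\paragraph{Error feedback}
Paying for the error of an estimator with a negative squared displacement is a device from the analyses of \algname{PAGE} \citep{li2021page} and \algname{EF21} \citep{richtarik2021}. There the negative term comes from the descent of the objective. We borrow the device, but take the term from the gossip step.

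\paragraph{Gradient tracking with compression}
Gradient tracking was developed by \citet{dilorenzo2016}, \citet{nedic2017} and \citet{qu2018}, among others. \citet{liao2021} combined it with compression for strongly convex problems. Nonconvex analyses after \beer include those of \citet{yan2023}, \citet{xu2023}, \citet{liao2024} and \citet{islamov2025}, who treat related algorithms or more general settings through Lyapunov functions built from several errors. \citet{alghunaim2026} replace tracking by exact diffusion and obtain the rate $O(1/(\alpha\rho^2T))$ with full gradients. We are not aware of an earlier simplification of the proof for \beer itself.

\paragraph{Notation}
We write $\norm{\cdot}$ and $\normF{\cdot}$ for the Euclidean and Frobenius norms, $\vone\in\R^n$ for the vector of ones, and $\mI$ for the identity. A matrix $\mZ\in\R^{d\times n}$ has columns $\vz_i$, mean $\bar\vz:=\frac1n\mZ\vone$, and centered part $\mZ_\perp:=\mZ-\bar\vz\vone^\top$. Results of \citet{zhao2022beer} are numbered as in the arXiv version of October 2022.

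\section{Problem Setup}

The setting is that of \citet{zhao2022beer}.

\subsection{Decentralized optimization}

The clients solve \eqref{eq:prob} using a matrix $\mW$ of averaging weights, whose off-diagonal entries vanish outside the edges of the graph.

\begin{assumption}[Mixing matrix]\label{ass:mixing}
The matrix $\mW\in[0,1]^{n\times n}$ satisfies $\mW^\top=\mW$ and $\mW\vone=\vone$. Its eigenvalues on the orthogonal complement of $\vone$ have modulus at most $1-\rho$, where $\rho\in(0,1]$ is the spectral gap.
\end{assumption}

\subsection{Compression operators}

\begin{definition}[Compression operator]\label{def:comp}
For $\alpha\in(0,1]$, an $\alpha$-compression operator is a possibly random map $\gC:\R^d\to\R^d$ with
\begin{equation}\label{eq:comp}
\E\norm{\gC(\vx)-\vx}^2\le(1-\alpha)\norm{\vx}^2\qquad\text{for all }\vx\in\R^d.
\end{equation}
\end{definition}

We fix such an operator, which may be biased, and apply it to matrices column by column. Each call uses fresh randomness, so \eqref{eq:comp} holds conditionally on the past.

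\subsection{Assumptions on functions}

We always assume $f^*:=\inf f>-\infty$. The main theorem uses only the first of the following conditions.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $L>0$, we have $\norm{\nabla f_i(\vx)-\nabla f_i(\vy)}\le L\norm{\vx-\vy}$ for all $i,\vx,\vy$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
Given the past, the minibatch gradients $\tilde\nabla_b f_i(\vx_i)$ of the $n$ clients are independent and unbiased, and $\E\norm{\tilde\nabla_b f_i(\vx_i)-\nabla f_i(\vx_i)}^2\le\sigma^2/b$, where $b$ is the batch size.
\end{assumption}

\begin{assumption}[PL condition]\label{ass:pl}
For some $\mu\in(0,L]$, we have $\norm{\nabla f(\vx)}^2\ge2\mu(f(\vx)-f^*)$ for all $\vx$.
\end{assumption}

Since smoothness gives $\norm{\nabla f}^2\le 2L(f-f^*)$, the bound $\mu\le L$ is automatic unless $f$ is constant.

\section{The BEER Algorithm}

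Client $i$ holds the $i$-th columns of a model matrix $\mX^t$ and a gradient tracker $\mV^t$. Its neighbors know only the corresponding columns of the surrogates $\mH^t$ and $\mG^t$, which they maintain from compressed messages. Algorithm~\ref{alg:beer} lists the updates, with $\nabla F(\mX):=[\nabla f_1(\vx_1),\dots,\nabla f_n(\vx_n)]$.

\begin{algorithm}[ht]
\caption{\beer with full gradients \citep{zhao2022beer}}
\label{alg:beer}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step sizes $\gamma,\eta>0$; $\mX^0=\vx_0\vone^\top$, $\mV^0=\nabla F(\mX^0)$, $\mH^0=\mG^0=\bm 0$.
\FOR{$t=0,1,\dots$}
\STATE $\mX^{t+1}=\mX^t+\gamma\mH^t(\mW-\mI)-\eta\mV^t$
\STATE $\mH^{t+1}=\mH^t+\gC(\mX^{t+1}-\mH^t)$
\STATE $\mV^{t+1}=\mV^t+\gamma\mG^t(\mW-\mI)+\nabla F(\mX^{t+1})-\nabla F(\mX^t)$
\STATE $\mG^{t+1}=\mG^t+\gC(\mV^{t+1}-\mG^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{One update, performed twice}
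Put $\mA:=\mI-\mW$. Each of the pairs $(\mX^t,\mH^t)$ and $(\mV^t,\mG^t)$ takes a compressed gossip step with an input $\mU$:
\begin{equation}\label{eq:step}
\mZ^+=\mZ-\gamma\mY\mA+\mU,\qquad \mY^+=\mY+\gC(\mZ^+-\mY).
\end{equation}
The input is $-\eta\mV^t$ for the first pair and $\nabla F(\mX^{t+1})-\nabla F(\mX^t)$ for the second.

\paragraph{Stochastic version}
Here one minibatch estimate $\tilde\nabla_bF(\mX^t)$ is drawn for each $t$. It replaces every occurrence of $\nabla F(\mX^t)$, including the one in $\mV^0$, as Lemma~B.3 of \citet{zhao2022beer} requires.

\section{Convergence Guarantees}

The guarantees of \citet{zhao2022beer} involve the errors
\[
\Omega_1^t:=\E\normF{\mH^t-\mX^t}^2,\quad
\Omega_2^t:=\E\normF{\mG^t-\mV^t}^2,\quad
\Omega_3^t:=\E\normF{\mX^t_\perp}^2,\quad
\Omega_4^t:=\E\normF{\mV^t_\perp}^2
\]
and the Lyapunov function
\begin{equation}\label{eq:phi}
\Phi_t:=\E f(\bar\vx^t)-f^*+\frac{c_1L}{n}\Omega_1^t+\frac{c_2\rho^2}{nL}\Omega_2^t+\frac{c_3L}{n}\Omega_3^t+\frac{c_4\rho^k}{nL}\Omega_4^t.
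\end{equation}
The exponent is $k=4$ in their statement and $k=2$ in their proof. We cover both.

\subsection{Convergence in the nonconvex setting}

The following is their main theorem, with the constants made explicit.

\begin{theorem}[Convergence in the nonconvex setting]\label{thm:main}
Let Assumptions~\ref{ass:mixing} and~\ref{ass:smooth} hold, let $k\in\{2,4\}$, and set
\begin{equation}\label{eq:constants}
\gamma=\frac{\alpha\rho}{32},\qquad \eta=\frac{\gamma\rho^2}{24L},\qquad c_1=c_3=1,\qquad c_2=\frac{k}{96},\qquad c_4=\frac1{48}.
\end{equation}
Then, for every $T\ge1$, Algorithm~\ref{alg:beer} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar\vx^t)}^2\le\frac{2(\Phi_0-\Phi_T)}{\eta T}.
\]
\end{theorem}

Our argument works throughout the larger range
\begin{equation}\label{eq:range}
0<\gamma\le\frac{\alpha}{32},\qquad 0<\eta\le\frac{\gamma\rho^{3/2}}{24L},
\end{equation}
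with the Lyapunov function
\begin{equation}\label{eq:psi}
\Psi_t:=\E f(\bar\vx^t)-f^*+\frac Ln\big(\Omega_1^t+\Omega_3^t\big)+\frac{L\lambda}{n}\big(\Omega_2^t+\Omega_4^t\big),
\qquad \lambda:=\frac{12\eta^2}{\gamma^2\rho^2}.
\end{equation}

\begin{theorem}[Larger step sizes]\label{thm:general}
Let Assumptions~\ref{ass:mixing} and~\ref{ass:smooth} hold, and let $\gamma,\eta$ satisfy \eqref{eq:range}. Then, for every $T\ge1$, Algorithm~\ref{alg:beer} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar\vx^t)}^2\le\frac{2(\Psi_0-\Psi_T)}{\eta T}.
\]
\end{theorem}

For the largest step sizes in \eqref{eq:range} we have $\lambda=\rho/(48L^2)$, and the right-hand side is at most
\[
\frac{1536}{\alpha\rho^{3/2}\,T}\Big(L\big(f(\vx_0)-f^*\big)+L^2\norm{\vx_0}^2+\frac{\rho}{24n}\sum_{i=1}^n\norm{\nabla f_i(\vx_0)}^2\Big).
\]
This gives the last row of Table~\ref{tab:compare}. The term in $\norm{\vx_0}^2$ comes from $\mH^0=\bm0$ and is present in $\Phi_0$ as well.

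\paragraph{Stochastic gradient oracles}
Gradient noise costs an additional amount
\begin{equation}\label{eq:nu}
\nu:=\Big(\frac{\eta}{2n}+\frac{12L\lambda}{\gamma\rho}\Big)\frac{\sigma^2}{b}
\end{equation}
per iteration. Under \eqref{eq:constants}, we have $\nu\le9\sigma^2/(\alpha Lb)$.

\begin{theorem}[Stochastic gradients]\label{thm:stoch}
If Assumption~\ref{ass:var} also holds, then Theorems~\ref{thm:main} and~\ref{thm:general} are valid for the stochastic version of \beer with $2\nu/\eta$ added to their right-hand sides.
\end{theorem}

For example, $\gamma=\alpha/32$ and $\eta=\gamma\rho^3/(24L)$ give $2\nu/\eta=O(\sigma^2/(\alpha^2b))$. Appendix~\ref{app:stoch} compares this theorem with the printed statement of \citet{zhao2022beer}.

\subsection{Linear convergence with PL condition}

The next result contains Theorem~4.3 of \citet{zhao2022beer}.

\begin{theorem}[Convergence under the PL condition]\label{thm:pl}
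Let Assumptions~\ref{ass:mixing}, \ref{ass:smooth} and~\ref{ass:pl} hold. Then Algorithm~\ref{alg:beer} satisfies
\[
\Phi_T\le(1-\mu\eta)^T\Phi_0\quad\text{under \eqref{eq:constants}},
\qquad
\Psi_T\le(1-\mu\eta)^T\Psi_0\quad\text{under \eqref{eq:range}}.
\]
Under Assumption~\ref{ass:var}, the stochastic version satisfies the same bounds with $\nu/(\mu\eta)$ added.
\end{theorem}

With full gradients, $O\big(\frac{L}{\mu\alpha\rho^{3/2}}\log\frac{\Psi_0}{\epsilon}\big)$ rounds therefore suffice for $\E f(\bar\vx^T)-f^*\le\epsilon$.

\subsection{Proof sketch}

The step \eqref{eq:step} changes the consensus error through the cross term $-2\gamma\dotp{\mZ}{\mY\mA}$. Polarization writes this term exactly as
\[
-\gamma\dotp{\mZ}{\mZ\mA}-\gamma\dotp{\mY}{\mY\mA}+\gamma\dotp{\mZ-\mY}{(\mZ-\mY)\mA}.
\]
The first part contracts the consensus error. The last is absorbed by the contraction of the compressor once $\gamma$ is a small multiple of $\alpha$. The middle part gives, up to the input, a negative multiple of the squared norm of $\mZ^+-\mZ$.

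That negative term is what shortens the proof. The compression errors and the input of the tracker are all driven by the displacements $\mX^{t+1}-\mX^t$ and $\mV^{t+1}-\mV^t$. The original analysis expands the displacements in terms of $\Omega_1^t,\dots,\Omega_4^t$, which creates most of the entries of its linear system. Here they cancel without being expanded. The complete proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

\section{Conclusion}

The $O(1/T)$ rate of \beer follows by adding two copies of one gossip inequality to the descent inequality. The same sum gives the linear rate under the PL condition and reduces the network factor to $\rho^{-3/2}$. We do not claim that this exponent is optimal. Since the gossip inequality allows any input, it may also shorten the analysis of methods that communicate in the same way, such as \algname{MoTEF}.

\appendix

\section{Proof of Main Theorems}\label{app:main}

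\subsection{Technical preparation}

Write $p:=\gamma\rho$. For random $d\times n$ matrices, define
\[
\dotp{\mY}{\mZ}:=\tfrac1n\,\E\operatorname{tr}(\mY^\top\mZ),\qquad \tn{\mZ}^2:=\dotp{\mZ}{\mZ}.
\]
All iterates have finite norm, by induction from \eqref{eq:comp} and smoothness. Young's inequality is $2|\dotp{\mY}{\mZ}|\le\beta\tn{\mY}^2+\beta^{-1}\tn{\mZ}^2$ for $\beta>0$. The map $\mZ\mapsto\mZ_\perp$ is an orthogonal projection, and $\tn{\mZ}^2=\tn{\mZ_\perp}^2+\E\norm{\bar\vz}^2$. The matrix $\mA=\mI-\mW$ is symmetric, $\mA\vone=\bm0$, and its other eigenvalues lie in $[\rho,2]$. Hence $\dotp{\mZ_\perp}{\mY\mA}=\dotp{\mZ}{\mY\mA}$ and
\begin{equation}\label{eq:spec}
\rho\tn{\mZ_\perp}^2\le\dotp{\mZ}{\mZ\mA}\le2\tn{\mZ}^2,\qquad \tn{\mZ\mA}^2\le2\dotp{\mZ}{\mZ\mA}.
\end{equation}

\subsection{A single recursive relation}

Let $\gE(\mZ,\mY):=\tn{\mZ_\perp}^2+\tn{\mZ-\mY}^2$ be the consensus error plus the compression error.

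\begin{lemma}\label{lem:gossip}
Let Assumption~\ref{ass:mixing} hold and let $0<\gamma\le\alpha/16$. For any random $\mZ,\mY,\mU$ of finite norm, the step \eqref{eq:step} satisfies
\[
\gE(\mZ^+,\mY^+)\le\Big(1-\frac p2\Big)\gE(\mZ,\mY)-\frac1{8\gamma}\tn{\mZ^+-\mZ}^2+\frac3p\tn{\mU}^2 .
\]
\end{lemma}

\begin{proof}
Put $\mD:=\mZ^+-\mZ=\mU-\gamma\mY\mA$ and $\mE:=\mZ-\mY$. The matrix being compressed is $\mE+\mD$, so \eqref{eq:comp} and Young's inequality with $\beta=\alpha/2$ give
\begin{equation}\label{eq:compression}
\tn{\mZ^+-\mY^+}^2\le(1-\alpha)\tn{\mE+\mD}^2\le\Big(1-\frac\alpha2\Big)\tn{\mE}^2+\Big(\frac2\alpha-1\Big)\tn{\mD}^2 .
\end{equation}
Next, $\mZ^+_\perp$ is the projection of $\mZ_\perp+\mD$. Expanding the square and applying Young's inequality with $\beta=p/2$ to $2\dotp{\mZ_\perp}{\mU}$, we get
\begin{equation}\label{eq:consensus}
\tn{\mZ^+_\perp}^2\le\tn{\mZ_\perp+\mD}^2\le\Big(1+\frac p2\Big)\tn{\mZ_\perp}^2+\tn{\mD}^2+\frac2p\tn{\mU}^2-2\gamma\dotp{\mZ}{\mY\mA}.
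\end{equation}
By polarization, \eqref{eq:spec}, and $\tn{\gamma\mY\mA}^2=\tn{\mU-\mD}^2\ge\frac12\tn{\mD}^2-\tn{\mU}^2$,
\begin{align}
2\gamma\dotp{\mZ}{\mY\mA}
&=\gamma\dotp{\mZ}{\mZ\mA}+\gamma\dotp{\mY}{\mY\mA}-\gamma\dotp{\mE}{\mE\mA}\notag\\
&\ge p\tn{\mZ_\perp}^2+\frac1{4\gamma}\tn{\mD}^2-\frac1{2\gamma}\tn{\mU}^2-2\gamma\tn{\mE}^2 .\label{eq:polar}
\end{align}
Insert \eqref{eq:polar} into \eqref{eq:consensus} and add \eqref{eq:compression}:
\begin{align*}
\gE(\mZ^+,\mY^+)\le{}&\Big(1-\frac p2\Big)\tn{\mZ_\perp}^2+\Big(1-\frac\alpha2+2\gamma\Big)\tn{\mE}^2\\
&-\Big(\frac1{4\gamma}-\frac2\alpha\Big)\tn{\mD}^2+\Big(\frac2p+\frac1{2\gamma}\Big)\tn{\mU}^2 .
\end{align*}
The claim follows because $\alpha\ge16\gamma$ and $\gamma\ge p$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:proof}

Assume \eqref{eq:range}, which covers \eqref{eq:constants} and implies $\eta L\le p/24$. Put
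\[
\delta_t:=\E f(\bar\vx^t)-f^*,\qquad
\gE_x^t:=\gE(\mX^t,\mH^t),\qquad
\gE_v^t:=\gE(\mV^t,\mG^t),\qquad
R_t:=L\gE_x^t+L\lambda\gE_v^t,
\]
so that $\Psi_t=\delta_t+R_t$.

\paragraph{Step 1: descent of the function value}
This step is standard, and is the same as in \citet{zhao2022beer}. As $\mA\vone=\bm0$, averaging the updates gives $\bar\vx^{t+1}=\bar\vx^t-\eta\bar\vv^t$ and, by induction, $\bar\vv^t=\frac1n\sum_i\nabla f_i(\vx_i^t)$. By smoothness and polarization,
\begin{equation}\label{eq:smooth}
f(\bar\vx^{t+1})\le f(\bar\vx^t)-\frac\eta2\norm{\nabla f(\bar\vx^t)}^2-\frac\eta2(1-\eta L)\norm{\bar\vv^t}^2+\frac\eta2\norm{\bar\vv^t-\nabla f(\bar\vx^t)}^2 .
\end{equation}
Jensen's inequality and smoothness give $\E\norm{\bar\vv^t-\nabla f(\bar\vx^t)}^2\le L^2\tn{\mX_\perp^t}^2\le L^2\gE_x^t$. Since $\eta L\le p/2\le 1/2$,
\begin{equation}\label{eq:f}
\delta_{t+1}\le\delta_t-\frac\eta2\E\norm{\nabla f(\bar\vx^t)}^2-\frac\eta4\E\norm{\bar\vv^t}^2+\frac p4L\gE_x^t .
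\end{equation}

\paragraph{Step 2: applying the lemma twice}
The two inputs satisfy $\tn{\eta\mV^t}^2\le\eta^2(\gE_v^t+\E\norm{\bar\vv^t}^2)$ and $\tn{\nabla F(\mX^{t+1})-\nabla F(\mX^t)}\le L\tn{\mX^{t+1}-\mX^t}$. Lemma~\ref{lem:gossip} therefore yields
\begin{align}
\gE_x^{t+1}&\le\Big(1-\frac p2\Big)\gE_x^t-\frac1{8\gamma}\tn{\mX^{t+1}-\mX^t}^2+\frac{3\eta^2}{p}\big(\gE_v^t+\E\norm{\bar\vv^t}^2\big),\label{eq:x}\\
\gE_v^{t+1}&\le\Big(1-\frac p2\Big)\gE_v^t-\frac1{8\gamma}\tn{\mV^{t+1}-\mV^t}^2+\frac{3L^2}{p}\tn{\mX^{t+1}-\mX^t}^2 .\label{eq:v}
\end{align}

\paragraph{Step 3: adding up}
Add \eqref{eq:f}, \eqref{eq:x} and \eqref{eq:v} with weights $1$, $L$ and $L\lambda$. From $\lambda=12\eta^2/p^2$ and \eqref{eq:range},
\begin{equation}\label{eq:three}
\frac{3\eta^2}{p}=\frac p4\lambda,\qquad
\frac{3\eta^2L}{p}\le\frac\eta4,\qquad
\frac{3L^2\lambda}{p}=\frac{36\eta^2L^2}{\gamma^3\rho^3}\le\frac1{16\gamma}.
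\end{equation}
These relations absorb, in turn, the input terms in $\gE_v^t$, $\E\norm{\bar\vv^t}^2$ and $\tn{\mX^{t+1}-\mX^t}^2$. What remains is
\begin{equation}\label{eq:master}
\delta_{t+1}+R_{t+1}\le\delta_t+\Big(1-\frac p4\Big)R_t-\frac\eta2\E\norm{\nabla f(\bar\vx^t)}^2-\frac{L\lambda}{8\gamma}\tn{\mV^{t+1}-\mV^t}^2 .
\end{equation}
In particular $\frac\eta2\E\norm{\nabla f(\bar\vx^t)}^2\le\Psi_t-\Psi_{t+1}$, and summing over $t<T$ proves Theorem~\ref{thm:general}. Under \eqref{eq:constants} we have $L\lambda=\rho^2/(48L)$. Thus $\Phi_t=\Psi_t$ when $k=2$, which proves Theorem~\ref{thm:main} for the Lyapunov function used in the original proof.

\paragraph{The exponent $k=4$}
This variant follows from the unused last term of \eqref{eq:master}. Now
\[
\Phi_t=\Psi_t+L\lambda\Delta_t,\qquad \Delta_t:=\tn{\mV^t-\mG^t}^2-(1-\rho^2)\tn{\mV_\perp^t}^2,
\]
and $\Delta_0\ge0$ because $\mG^0=\bm0$. With $\mD:=\mV^{t+1}-\mV^t$, Young's inequality gives
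\[
\tn{\mV_\perp^{t+1}}^2\ge\tn{\mV_\perp^t}^2+2\dotp{\mV_\perp^t}{\mD}\ge\Big(1-\frac\alpha2\Big)\tn{\mV_\perp^t}^2-\frac2\alpha\tn{\mD}^2 .
\]
Together with \eqref{eq:compression}, this shows $\Delta_{t+1}\le(1-\frac\alpha2)\Delta_t+\frac4\alpha\tn{\mD}^2$, and the same recursion then holds for $\max\{\Delta_t,0\}$. Since $\frac\alpha2\ge\frac p4$ and $\frac4\alpha\le\frac1{8\gamma}$, inequality \eqref{eq:master} without its last term holds with $R_t$ replaced by
\[
R_t':=R_t+L\lambda\max\{\Delta_t,0\}.
\]
Sum over $t<T$, and use $\delta_0+R_0'=\Phi_0$ and $\delta_T+R_T'\ge\Phi_T$. \qed

\section{Proof of the Extensions}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

Let $\mN^t:=\tilde\nabla_bF(\mX^t)-\nabla F(\mX^t)$. By Assumption~\ref{ass:var}, $\tn{\mN^t}^2\le\sigma^2/b$ and $\dotp{\mN^{t+1}}{\mN^t}=0$. Two estimates in Appendix~\ref{app:proof} change.

First, $\bar\vv^t$ is now the mean of the minibatch gradients. Inequality \eqref{eq:smooth} still holds, and
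\[
\E\norm{\bar\vv^t-\nabla f(\bar\vx^t)}^2\le L^2\gE_x^t+\frac{\sigma^2}{nb}.
\]
Second, the input of the tracker satisfies
\[
\tn{\nabla F(\mX^{t+1})-\nabla F(\mX^t)+\mN^{t+1}-\mN^t}^2\le2L^2\tn{\mX^{t+1}-\mX^t}^2+\frac{4\sigma^2}{b}.
\]
The last relation in \eqref{eq:three} leaves room for the factor $2$. Hence \eqref{eq:master} and its version for $R_t'$ hold with $\nu$ added to the right-hand side. Summing over $t<T$ proves the theorem. \qed

\paragraph{Comparison with the printed noise terms}
The proof of \citet{zhao2022beer} reaches a one-step inequality with noise term $\nu_0:=36c_4\sigma^2/(c_\gamma\alpha Lb)$, where $\gamma=c_\gamma\alpha\rho$ and $\eta=c_\eta\gamma\rho^2/L$. For the constants \eqref{eq:constants} we have $\nu\le\nu_0$. Their Theorems~4.2 and~4.4 display $\nu_0$ itself as the final noise term, whereas iteration gives $2\nu_0/\eta$ and $\nu_0/(\mu\eta)$. We do not prove these two printed forms, and the first cannot hold with absolute constants.

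To see this, take $n=2$, $d=1$, $\mW=\frac12\vone\vone^\top$, no compression, and $f_i(x)=Lx^2/2$ with independent standard Gaussian gradient noise. Then $\alpha=\rho=\sigma=b=1$, and $\bar x^{t+1}=(1-\eta L)\bar x^t-\eta\xi^t$, where $\xi^t$ is centered, has variance $1/2$, and is independent of $\bar x^t$. So $\E|f'(\bar x^t)|^2\ge(\eta L)^2/2=(c_\eta c_\gamma)^2/2$ for all $t\ge1$. As $T\to\infty$, the printed bound would give $(c_\eta c_\gamma)^2/2\le36c_4/(c_\gamma L)$, which fails for large $L$. The full-gradient theorems are not affected.

\subsection{Proof of Theorem~\ref{thm:pl}}

Set $\nu=0$ in the case of full gradients. The PL condition gives $\frac\eta2\E\norm{\nabla f(\bar\vx^t)}^2\ge\mu\eta\,\delta_t$, and $\mu\eta\le L\eta\le p/4$. So \eqref{eq:master}, with $\nu$ added, implies
\[
\delta_{t+1}+R_{t+1}\le(1-\mu\eta)(\delta_t+R_t)+\nu .
\]
Iterating proves the bounds for $\Psi_T$, and for $\Phi_T$ with $k=2$. For $k=4$, apply the same argument to $R_t'$, and use $\delta_0+R_0'=\Phi_0$ and $\delta_T+R_T'\ge\Phi_T$. \qed

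\end{document}
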